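\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\newcommand{\rel}{\textnormal{rel}}
\newcommand{\sign}{\textnormal{sign}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\title{Sign-symmetry of unimodal self-oscillations that dwell in the dead zone of a discrete-time relay feedback system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable discrete-time linear system with nonnegative impulse response in negative feedback with a dead-zone relay. For impulse responses that decrease strictly after a delay, Tong, Grussler and Chong showed that a unimodal self-oscillation is sign-symmetric, i.e., the relay outputs $+1$ and $-1$ equally often, provided that it never stays in the dead zone for two consecutive samples. We relax or remove this proviso. Let $d$ be the delay modulo the period $P$. If the impulse response is nonincreasing after the delay, then sign-symmetry holds whenever at most $2d$ samples per period lie in the dead zone, and for every $d\geq4$ it can fail with $2d+1$ such samples. If the impulse response is also convex, then no proviso is needed. For the convex class we determine exactly which relay patterns of unimodal self-oscillations occur, and obtain the sharp period range $2d\leq P\leq 4d-2$. Unimodality cannot be dropped, even for a convex impulse response and an ideal relay. It can be dropped for a delayed first-order lag if no sample lies in the dead zone.
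\end{abstract}

\section{Introduction}

A relay in feedback with a linear system is among the simplest mechanisms that generate self-oscillations, and it is the basis of relay autotuning \cite{AH}. Since the loop is invariant under a change of sign, its oscillations are usually sought among symmetric waveforms \cite{Tsypkin}. This paper asks when such symmetry is forced, for loops that operate in discrete time and whose relay has a dead zone.

In continuous time, it is known that a symmetric relay loop can have asymmetric periodic solutions \cite{BJV}, so some structure is required. Symmetry results are available for smooth monotone cyclic feedback systems with odd nonlinearities \cite{MS}, and the periodic solutions of first-order systems with a delayed relay are described in \cite{FFS,ABS}. For sampled loops there are describing function approximations \cite[Chap.~9]{GV}, as well as exact tests of whether a proposed switching pattern is a periodic orbit \cite{BP,UG}. Sector conditions and amplitude bounds for periodic solutions of discrete-time Lur'e systems are given in \cite{TGC3}.

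The closest work is that of Tong, Grussler and Chong \cite{TGC}, which extends their study of the ideal relay \cite{TGC1}. They take an impulse response that decreases strictly after a delay $P_d$, and unimodal self-oscillations whose relay output obeys a constraint on its cyclic variation. Using total positivity, they show that these oscillations are sign-symmetric \cite[Thm.~2]{TGC} and do not exist if $P_d=0$ \cite[Thm.~3]{TGC}. They also bound the periods $P\geq P_d$ \cite[Thm.~4]{TGC}; for convex impulse responses and $P_d>1$ the bound is $2P_d\leq P\leq4P_d+2$ \cite[Cor.~2]{TGC}. The variation constraint amounts to requiring that each passage through the dead zone takes at most one sample. It is therefore restrictive whenever the dead zone is wide compared with the change of the signal in one step.

The aim of this paper is to treat passages of any length. With $d$ denoting the remainder of $P_d$ modulo $P$, our results go beyond \cite{TGC} as follows.
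\begin{enumerate}[label=(\roman*)]
\item Under the variation constraint of \cite{TGC}, unimodal self-oscillations are sign-symmetric for every summable nonnegative impulse response, monotone or not.
\item For nonincreasing impulse responses, they are sign-symmetric if at most $2d$ samples per period lie in the dead zone. This number is optimal for every $d\geq4$.
\item For convex impulse responses, all unimodal self-oscillations are sign-symmetric, and those of even period are half-wave symmetric. We list exactly the relay patterns that occur in this class. In particular, $4P_d+2$ improves to the optimal bound $4P_d-2$, without any variation constraint.
\item Without unimodality, sign-symmetry can fail for a convex impulse response and an ideal relay. For a delayed first-order lag, however, every self-oscillation with no sample in the dead zone is half-wave symmetric, regardless of how often it switches.
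\end{enumerate}

Our main tool is a comparison of moving sums of the relay output. Some ingredients have precedents. Adding two samples of the loop output to obtain a contradiction appears in the proof of \cite[Thm.~2]{TGC}, and our bound on pulse lengths in Theorem~\ref{thm:abs} is the argument of \cite[Thm.~4]{TGC}. Comparing a periodic solution with its negative is familiar from \cite{MS}, and the proof of Theorem~\ref{thm:first} follows zero crossings through the delay, as is done in continuous time in \cite{FFS,ABS}. None of our proofs depends on an external result.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:win} develops the moving-sum comparison, and Section~\ref{sec:main} contains the main results and the examples. Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

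\subsection{Notations}

\subsubsection{Sets}
For integers $k,l$, let $(k:l):=\{t\in\Z: k\leq t\leq l\}$, which is empty if $l<k$. Given a period $P$, a set of the form $(k:l)+P\Z$ is a \emph{cyclic interval}.

\subsubsection{Sequences}
The absolutely summable real sequences on $\Z$ form $\ell_1$, and the $P$-periodic ones form $\ell_\infty(P)$. We use the backward difference $\nabla x(t):=x(t)-x(t-1)$ and, for $x\in\ell_\infty(P)$, the vector $x^P:=[x(0),\dots,x(P-1)]^\top$. The vector with $n$ entries equal to $c$ is $\boldsymbol{c}_n$.

A sequence $x\in\ell_\infty(P)$ is \emph{(periodically) unimodal} if, for some $k\leq m\leq k+P$, it is nondecreasing on $(k:m)$ and nonincreasing on $(m:k+P)$. All sets $\{x>c\}$ and $\{x<c\}$ are then cyclic intervals. A sequence of least period $P$ is \emph{half-wave symmetric} if $P$ is even and $x(t+P/2)=-x(t)$ for all $t$.

\subsubsection{Functions}
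The unit pulse is $\delta$. For $\chi_0\geq0$, the relay $\rel_{\chi_0}(v)$ equals $1$ if $v>\chi_0$, equals $-1$ if $v<-\chi_0$, and vanishes on the \emph{dead zone} $[-\chi_0,\chi_0]$. The \emph{ideal relay} is $\sign:=\rel_0$.

\subsection{Linear Time-Invariant Systems}
A stable causal system $G(z)=\sum_{t\geq0}g(t)z^{-t}$ has an impulse response $g\in\ell_1$ that vanishes for $t<0$. It acts by $\C_g(s)(t):=\sum_{k\geq0}g(k)s(t-k)$. For $s\in\ell_\infty(P)$ this becomes
\begin{equation}\label{eq:conv}
\C_g(s)(t)=\sum_{k=0}^{P-1}\overline g(k)\,s(t-k),\qquad \overline g(k):=\sum_{i\in\Z}g(k+iP).
\end{equation}
If $g$ is nonnegative, nonincreasing or convex on $\Z_{\geq0}$, then $\overline g$ has the same property on $(0:P-1)$.

\section{Problem Statement}\label{sec:prob}
We study the periodic solutions of
\begin{equation}\label{eq:loop}
u=-\C_g(\rel_{\chi_0}(u)),\qquad \chi_0\geq0.
\end{equation}
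The following assumption is in force throughout the paper.

\begin{ass}\label{ass:pos}
The impulse response $g\in\ell_1$ is causal, nonnegative and not identically zero.
\end{ass}

We factor $G(z)=z^{-P_d}G_0(z)$, where $P_d\geq0$ is the \emph{delay} and the causal impulse response $g_0(t)=g(t+P_d)$ has $g_0(0)>0$. Two stronger assumptions are used only where stated.

\begin{ass}\label{ass:mon}
$g_0$ is nonincreasing on $\Z_{\geq0}$.
\end{ass}

\begin{ass}\label{ass:cvx}
$g_0$ is nonincreasing and convex on $\Z_{\geq0}$, i.e., $g_0(k)-g_0(k+1)$ is nonnegative and nonincreasing for $k\geq0$.
\end{ass}

Assumption~\ref{ass:mon} includes the strictly decreasing impulse responses of \cite{TGC}. Assumption~\ref{ass:cvx} holds, for instance, for $G_0(z)=\sum_i k_iz/(z-q_i)$ with $k_i>0$ and $q_i\in(0,1)$.

\section{Self-oscillations via moving sums}\label{sec:win}

\begin{defn}[Self-oscillation]
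A \emph{self-oscillation} is a nonconstant $u\in\ell_\infty(P)$ that solves \eqref{eq:loop}. Its \emph{relay output} is $s:=\rel_{\chi_0}(u)$, and $P_z$ is the number of zeros in $s^P$. The self-oscillation is \emph{sign-symmetric} if $s^P$ has as many entries $1$ as entries $-1$.
\end{defn}

\begin{defn}[Pattern]
A sequence $s\in\ell_\infty(P)$ has \emph{pattern} $(p,a,n,b)$, where $p,n\geq1$ and $a,b\geq0$, if
\[
s^P=[\boldsymbol1_p^\top,\ \boldsymbol0_a^\top,\ -\boldsymbol1_n^\top,\ \boldsymbol0_b^\top]^\top .
\]
A self-oscillation is \emph{simple} if its relay output has a pattern after a shift of time. We always make this shift.
\end{defn}

We call the nonzero blocks \emph{pulses} and the zero blocks \emph{pauses}. Thus $P=p+a+n+b$ and $P_z=a+b$, and sign-symmetry means $p=n$. If $u$ is a self-oscillation with pattern $(p,a,n,b)$, then its \emph{reflection} $t\mapsto-u(t+p+a)$ is one with pattern $(n,b,p,a)$.

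\begin{lem}\label{lem:simple}
Every unimodal self-oscillation is simple.
\end{lem}

The oscillations treated in \cite[Assumption~2]{TGC} are the unimodal ones with $a\leq1$ and $b\leq1$.

For $s\in\ell_\infty(P)$ we introduce the \emph{reduced delay}, the \emph{undelayed output} and the \emph{moving sums}
\[
d:=P_d\bmod P\in(0:P-1),\qquad y:=\C_{g_0}(s),\qquad W_L(t):=\sum_{k=0}^{L-1}s(t-k),\quad L\in(1:P).
\]
Note that $d=P_d$ if $P>P_d$. A self-oscillation satisfies $u(t)=-y(t-d)$, and hence
\begin{equation}\label{eq:switch}
y(t)>\chi_0\iff s(t+d)=-1,\qquad\qquad y(t)<-\chi_0\iff s(t+d)=1 .
\end{equation}
Summation by parts in \eqref{eq:conv} gives
\begin{equation}\label{eq:abel}
y=\sum_{L=1}^P\omega_LW_L,\qquad \omega_L:=\overline g_0(L-1)-\overline g_0(L)\quad(L<P),\qquad \omega_P:=\overline g_0(P-1).
\end{equation}
Under Assumption~\ref{ass:mon} all $\omega_L$ are nonnegative, so comparisons that hold for every moving sum also hold for $y$. The next two lemmas are obtained in this way. They concern the open loop only.

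\begin{lem}\label{lem:shape}
Let Assumption~\ref{ass:mon} hold and let $s\in\ell_\infty(P)$ take values in $\{-1,0,1\}$.
\begin{enumerate}[label=(\roman*)]
\item $s(t)\nabla y(t)\geq0$ for all $t$.
\item If $s$ has pattern $(p,a,n,b)$ with $p\geq n$, then $y\geq0$ on $(n-1:p+a-1)$.
\item If, in addition to the hypothesis of (ii), Assumption~\ref{ass:cvx} holds, then $\nabla y\leq0$ on $(p:p+a-1)$. If also $p=n$, then $y$ is unimodal with a maximum at $p-1$.
\end{enumerate}
\end{lem}

The second lemma is the key estimate. A pulse that follows a longer pause has a head start in building up the output, but this head start is worth at most half the difference of the pauses.

\begin{lem}\label{lem:comp}
Let Assumption~\ref{ass:mon} hold and let $s$ have pattern $(p,a,n,b)$ with $p\geq n$. If $j\in(0:n-1)$, $j'\in(j:p-1)$ and $2(j'-j)\geq a-b$, then
\[
y(j')\geq-y(p+a+j).
\]
\end{lem}

\section{Main Results}\label{sec:main}
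We first give conditions for sign-symmetry and examine their sharpness. We then exclude certain periods, classify the patterns for convex impulse responses, and finally turn to oscillations that are not unimodal. By Lemma~\ref{lem:simple}, every statement on simple self-oscillations covers the unimodal ones. The value of $\chi_0\geq0$ is arbitrary unless specified.

\subsection{Necessary conditions for self-oscillations}

\begin{thm}\label{thm:sym}
A simple self-oscillation with pattern $(p,a,n,b)$ is sign-symmetric in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $|a-b|\leq1$;
\item Assumption~\ref{ass:mon} holds and $P_z\leq2d$;
\item Assumption~\ref{ass:cvx} holds.
\end{enumerate}
In case (iii), and in case (ii) if $P_z\leq2d-2$, one also has $|a-b|\leq1$, and the self-oscillation is half-wave symmetric if and only if $P$ is even.
\end{thm}

Each of (i) and (ii) contains the sign-symmetry of self-oscillations established in \cite{TGC}. For (ii), this is because $d\geq1$ by Theorem~\ref{thm:abs} below. The following example, verified in Appendix~\ref{app:ex1}, shows that $2d$ cannot be increased in (ii) and that convexity cannot be omitted from (iii), even within the class of systems of \cite{TGC}.

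\begin{exm}\label{ex:sharp}
Let $P_d\geq4$, $\chi_0=80.5$ and $g_0(t)=\gamma(t)+2^{-t}/10$ for $t\geq0$, where
\[
(\gamma(0),\gamma(1),\dots)=(41,41,28,28,28,25,\underbrace{20,\dots,20}_{P_d},6,3,0,0,\dots).
\]
Then $g_0$ is positive and strictly decreasing, and \eqref{eq:loop} has a unimodal self-oscillation with pattern
\[
(p,a,n,b)=(3,\ P_d-1,\ 4,\ P_d+2).
\]
It has $d=P_d$ and $P_z=2d+1$, and it is not sign-symmetric.
\end{exm}

\begin{rem}
The last assertion of Theorem~\ref{thm:sym} does not extend to $P_z=2d$. Let $P_d=d\geq1$, let $g_0$ equal $1$ on $(0:2d)$ and $0$ elsewhere, and let $s$ have pattern $(d,d-1,d,d+1)$. Then $-\C_g(s)(t)=\sum_{|k|<d}s(t-k)$ equals $d\,s(t)$ on the pulses and has modulus at most $d-1$ elsewhere. For $\chi_0=d-\frac12$ this is a simple self-oscillation of even period that is not half-wave symmetric.
\end{rem}

\subsection{Absence of self-oscillations}
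As in \cite{TGC}, let $P_s$ be the least $t\geq1$ such that $\sum_{k<t}g_0(k)>\sum_{k\geq t}g_0(k)$.

\begin{thm}\label{thm:abs}
Under Assumption~\ref{ass:mon}, every simple self-oscillation satisfies
\[
|p-n|\leq d-1\qquad\text{and}\qquad 2d\leq P\leq2(d+P_s-1)+P_z .
\]
In particular, its period does not divide $P_d$, and there is no simple self-oscillation if $P_d=0$.
\end{thm}

For $P_z\leq2$ and $P\geq P_d$ this recovers \cite[Thm.~3]{TGC} and the period bounds of \cite[Thm.~4]{TGC}. It also shows that, for $d=1$, the condition on $P_z$ in Theorem~\ref{thm:sym}(ii) is superfluous.

\subsection{Self-oscillations under time-delays}
For convex impulse responses the possible patterns can be described completely. Given $P_d$, we call a pattern $(p,a,n,b)$ \emph{admissible} if $p=n$ and, with $P=2p+a+b$ and $d=P_d\bmod P$, either
\begin{subequations}
\begin{align}
&a=b\quad\text{and}\quad a<d\leq p+a<2d,\qquad\text{or}\label{eq:even}\\
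&|a-b|=1,\quad d\leq p\quad\text{and}\quad p+\max\{a,b\}<2d.\label{eq:odd}
\end{align}
\end{subequations}

\begin{thm}\label{thm:class}
Let the delay $P_d$ be given.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:cvx}, every simple self-oscillation is unimodal and its pattern is admissible.
\item Let Assumption~\ref{ass:cvx} hold, let $s$ have an admissible pattern with $a\leq b$, and put $o:=-\C_g(s)$. There is a self-oscillation with this pattern, necessarily $u=o$, if and only if
\begin{equation}\label{eq:test}
\max\{o(-1),\,-o(2p+a)\}\leq\chi_0<\min\{o(p-1),\,-o(p+a)\}.
\end{equation}
\item Every admissible pattern is the pattern of a unimodal self-oscillation for $G_0(z)=z/(z-q)$, with some $q\in(0,1)$ and some $\chi_0\geq0$.
\end{enumerate}
\end{thm}

Patterns with $a>b$ are covered by applying (ii) to the reflection.

\begin{cor}\label{cor:per}
Let $P_d\geq1$. A unimodal self-oscillation of period $P$ exists for some $g_0$ satisfying Assumption~\ref{ass:cvx} and some $\chi_0\geq0$ if and only if $2d\leq P\leq4d-2$. In particular, the periods $P\geq P_d$ that occur in this class are exactly the integers with
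\[
2P_d\leq P\leq4P_d-2,
\]
and exactly $P_d(2P_d-1)$ patterns occur with these periods.
\end{cor}

For $P_d\geq2$, just $4P_d-2$ of these patterns satisfy the constraint $a,b\leq1$ of \cite{TGC}.

\subsection{Self-oscillations without unimodality}
In view of Theorem~\ref{thm:sym}(iii), one might expect convexity to make every self-oscillation sign-symmetric. The next example, verified in Appendix~\ref{app:ex2}, shows that it does not.

\begin{exm}\label{ex:multi}
For an integer $M\geq1$, let $\varphi$ interpolate linearly between the values $8,4,2,0$ at $0,M,4M,10M$, and vanish beyond $10M$. Let
\[
g_0(t)=\varphi(t)+2\delta(t)+2^{-t}/10\quad(t\geq0),\qquad P_d=14M+1,\qquad 0\leq\chi_0\leq\tfrac12 .
\]
This $g_0$ is positive, strictly decreasing and convex. Define
\[
(\xi_0,\dots,\xi_6)=(1,5,1,-5,-3,3,5),\qquad \xi_{k+7}=-\xi_k,\qquad T_k=3Mk+\tfrac12(\xi_k-1).
\]
For all sufficiently large $M$ there is a self-oscillation of period $42M$ whose relay output equals $(-1)^k$ on $(T_k:T_{k+1}-1)$. Each period has $21M-1$ positive and $21M+1$ negative samples.
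\end{exm}

First-order lags, which are the systems used in the numerical examples of \cite{TGC}, do not admit such behavior.

\begin{thm}\label{thm:first}
Let $G_0(z)=Kz/(z-q)$ with $K>0$ and $q\in(0,1)$, and let $P_d$ be arbitrary. Then every self-oscillation with $P_z=0$ is half-wave symmetric, and hence sign-symmetric. If $\chi_0=0$ and $q$ is rational, then every self-oscillation has $P_z=0$.
\end{thm}

\section{Conclusion}\label{sec:con}
How long a unimodal self-oscillation may stay in the dead zone without losing sign-symmetry depends on the shape of the impulse response. Nonnegativity suffices when the two pauses differ by at most one sample, monotonicity suffices for up to $2d$ samples in the dead zone, and convexity suffices always. In the convex class, first-order lags already produce all possible unimodal patterns. We have not determined the optimal bound on $P_z$ for $d\in\{2,3\}$. We also leave open whether sign-symmetry holds for all self-oscillations of a first-order lag when $P_z>0$.

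\appendix

\section{Auxiliary Results}
In both lemmas of this section, Assumption~\ref{ass:mon} holds and $u$ is a simple self-oscillation with pattern $(p,a,n,b)$. The first proof uses Lemma~\ref{lem:shape}, which is proved independently in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:loc}
$|p-n|+1\leq d\leq\min\{p+a,\,n+b\}$.
\end{lem}

\begin{proof}
By reflection we may assume $p\geq n$. By Lemma~\ref{lem:shape}(ii) and \eqref{eq:switch}, $s\neq1$ on the interval $(n-1+d:p+a-1+d)$. Its left endpoint lies in $(0:P+p-1)$, and therefore in $(p:P-1)$. Since $s(P)=1$, its right endpoint is at most $P-1$. This gives $p-n+1\leq d\leq n+b$.

Suppose that $d>p+a$. Then $t_0:=p+a-d$ lies in $(-b:-1)$, and $y(t_0)>\chi_0$ by \eqref{eq:switch}. Reading one period of $s$ backwards from $t_0$, one meets the whole negative pulse before the positive one. Reading from $p-1$, one starts with the whole positive pulse. Hence
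\[
W_L(t_0)\leq\min\{L,\,p-n\}\leq W_L(p-1),\qquad L\in(1:P).
\]
By \eqref{eq:abel}, $y(p-1)>\chi_0$, so $s(p-1+d)=-1$. This is impossible, because $p+a+n\leq p-1+d\leq P-1$.
\end{proof}

\begin{lem}\label{lem:order}
If $p\geq n$ and $b>a$, then $p=n\geq d$.
\end{lem}

\begin{proof}
Put $\Sigma(i,j):=\sum_{k=i}^j\overline g(k)$. The pulses occupy $(-b-n:-b-1)$ and $(0:p-1)$, so
\[
u(t)=\Sigma(t+b+1,\,t+b+n)-\Sigma(t-p+1,\,t).
\]
As $b\geq1$, we have $u(-b)\geq-\chi_0$, while $u(p-1)>\chi_0$. Adding these and using the periodicity of $\overline g$,
\[
0<\big[\Sigma(1,n)-\Sigma(0,p-1)\big]+\big[\Sigma(p+b,\,p+b+n-1)-\Sigma(n+a+1,\,n+a+p)\big].
\]
The nonnegative sequence $\overline g(k)=\overline g_0(k-d)$ is nonincreasing on $(d:d+P-1)$, which contains $(p+a+1:P-1)$ by Lemma~\ref{lem:loc}. Since $b\geq a+1$ and $p\geq n$,
\[
\Sigma(p+b,\,p+b+n-1)\leq\Sigma(p+a+1,\,p+a+n)\leq\Sigma(n+a+1,\,n+a+p).
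\]
Therefore $\Sigma(1,n)>\Sigma(0,p-1)$. This forces $n=p$ and $\overline g(p)>\overline g(0)$. As $\overline g$ is nonincreasing on $(0:d-1)\subset(d-P:d-1)$, it follows that $p\geq d$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:simple}--\ref{lem:comp}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
The sets $\{s=1\}$ and $\{s=-1\}$ are disjoint cyclic intervals, so we only need to show that neither is empty. If $s\geq0$, then $u=-\C_g(s)\leq0$, whence $s=0$ and $u=0$. This is excluded, and so is $s\leq0$ by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
(i) We have $s(t)\nabla W_L(t)=s(t)\big(s(t)-s(t-L)\big)\geq0$, and \eqref{eq:abel} applies.

(ii) Reading backwards from $t\in(n-1:p+a-1)$, one meets at least $n$ entries $1$ before the first of the $n$ entries $-1$. Thus $W_L(t)\geq0$ for all $L\in(1:P)$.

(iii) Let $w(k):=g_0(k)-g_0(k+1)$ for $k\geq0$. Then $\nabla y(t)=g_0(0)s(t)-\C_w(s)(t-1)$. The sequence $w$ is summable, nonnegative and nonincreasing, so, as in \eqref{eq:abel}, $\C_w(s)$ is a nonnegative combination of the $W_L$. For $t\in(p:p+a-1)$ we have $s(t)=0$ and, by the proof of (ii), $W_L(t-1)\geq0$. Hence $\nabla y(t)\leq0$. If $p=n$, the same argument for $-s(\cdot+p+a)$ gives $\nabla y\geq0$ on $(-b:-1)$. Together with (i), this shows that $y$ is nondecreasing on $(-b-1:p-1)$ and nonincreasing on $(p-1:P-b-1)$.
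\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Put $J=j+1$ and $J'=j'+1$. One period of $s$ read backwards from $j'$, and one period of $-s$ read backwards from $p+a+j$, are
\[
[\boldsymbol1_{J'}^\top,\boldsymbol0_b^\top,-\boldsymbol1_n^\top,\boldsymbol0_a^\top,\boldsymbol1_{p-J'}^\top]
\qquad\text{and}\qquad
[\boldsymbol1_{J}^\top,\boldsymbol0_a^\top,-\boldsymbol1_p^\top,\boldsymbol0_b^\top,\boldsymbol1_{n-J}^\top].
\]
Taking partial sums block by block yields, for $L\in(1:P)$,
\begin{align*}
W_L(j')&=\min\Big\{L,\ \max\big\{\min\{J',\,2J'+b-L\},\ J'-n,\ L-P+p-n\big\}\Big\},\\
-W_L(p+a+j)&=\min\Big\{L,\ \max\big\{\min\{J,\,2J+a-L\},\ J-p,\ L-P+n-p\big\}\Big\}.
\end{align*}
Since $J'\geq J$, $2J'+b\geq2J+a$ and $p\geq n$, each term in the first line is at least the corresponding term in the second. The claim follows from \eqref{eq:abel}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}

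\emph{Case (i).} Suppose that $p\neq n$. By reflection we may assume $p>n$. Let $\tau:=n+\max\{a,b\}$. As $|a-b|\leq1\leq p-n$, both $\tau-a$ and $\tau-b$ lie in $(n:p)$. For the negative pulse $N=(p+a:p+a+n-1)$ this means that
\[
N-\tau\subset(0:p-1)\qquad\text{and}\qquad N+\tau\subset(P:P+p-1).
\]
Thus, whenever one of $s(t)$ and $s(t+\tau)$ equals $-1$, the other equals $1$, and so $f:=s+s(\cdot+\tau)\geq0$. Since $g\geq0$, we obtain $u+u(\cdot+\tau)=-\C_g(f)\leq0$. The relay is odd and nondecreasing, so $f\leq0$. Hence $f=0$, although its sum over a period is $2(p-n)>0$.

\smallskip
For the remaining cases we use reflection to arrange that $p\geq n$, and that $a\geq b$ if $p=n$. By Lemma~\ref{lem:order}, $a\geq b$ also holds if $p>n$.

\smallskip
\emph{Case (ii).} We exclude the following two situations:
\[
p>n\ \text{ and }\ P_z\leq2d;\qquad\qquad p=n,\quad a\geq b+2\ \text{ and }\ P_z\leq2d-2.
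\]
By case (i), $a\geq b+2$ holds in the first situation as well. In both we therefore have
\[
b\leq d-1,\qquad \lceil P_z/2\rceil\leq a-1,\qquad \lceil P_z/2\rceil\leq d+p-n-1 .
\]
Let
\[
j:=n+b-d,\qquad j':=j+\lceil(a-b)/2\rceil=n-d+\lceil P_z/2\rceil .
\]
Lemma~\ref{lem:loc} gives $j\geq0$, and the inequalities above give $j\leq n-1$ and $j'\leq p-1$. Since $s(p+a+j+d)=s(P)=1$, Lemma~\ref{lem:comp} and \eqref{eq:switch} yield
\[
y(j')\geq-y(p+a+j)>\chi_0 .
\]
Hence $s(j'+d)=-1$. But $j'+d=n+\lceil P_z/2\rceil$ lies in $(0:p+a-1)$, where $s\geq0$. This contradiction proves that $p=n$ if $P_z\leq2d$, and that moreover $|a-b|\leq1$ if $P_z\leq2d-2$.

\smallskip
\emph{Case (iii).} Let $t:=p+a-d$, which lies in $(0:p+a-1)$ by Lemma~\ref{lem:loc}. By \eqref{eq:switch}, $y(t)>\chi_0\geq y(t-1)$. Lemma~\ref{lem:shape}(iii) now forces $t\leq p-1$, that is, $a\leq d-1$. Since $a\geq b$,
\begin{equation}\label{eq:pause}
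\max\{a,b\}\leq d-1 .
\end{equation}
Thus $P_z\leq2d-2$, and case (ii) applies.

\smallskip
Finally, $P$ is the least period of a simple self-oscillation. If $p=n$, $|a-b|\leq1$ and $P$ is even, then $a=b$. Hence $s(t+P/2)=-s(t)$, and the same holds for $u=-\C_g(s)$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:abs}}
Lemma~\ref{lem:loc} gives $|p-n|\leq d-1$, in particular $d\neq0$, and $P=(p+a)+(n+b)\geq2d$. Suppose that $p\geq d+P_s$ and let $t=p-1-d$. Then $s(t-k)=1$ for $0\leq k<P_s$, so
\[
y(t)\geq\sum_{k<P_s}g_0(k)-\sum_{k\geq P_s}g_0(k)>0 .
\]
This contradicts \eqref{eq:switch}, because $s(t+d)=1$. Hence $p\leq d+P_s-1$. By reflection the same bound holds for $n$, and $P=p+n+P_z$ gives the claim. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:class}}
All patterns in this proof have $p=n$; in part (i) this follows from Theorem~\ref{thm:sym}. Put $h:=p+a$ and $j:=h-d$, and let $\pi$ be the indicator sequence of $(0:p-1)+P\Z$. Then $s=\pi-\pi(\cdot-h)$.

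\smallskip
\emph{Part (i).} Unimodality follows from Lemma~\ref{lem:shape}(iii). We next show that $h<2d$. Write
\[
y(t)=\sum_{i=0}^{p-1}\eta(t-i),\qquad \eta(k):=\overline g_0(k)-\overline g_0(k-h).
\]
Recall that $\overline g_0$ is nonincreasing and convex on $(0:P-1)$. On $(0:h-1)$, the sequence $\eta(k)=\overline g_0(k)-\overline g_0(k+P-h)$ is therefore nonnegative and nonincreasing. On $(h:P-1)$, $\eta$ is nonpositive and nondecreasing. We have $j\in(0:h-1)$ by Lemma~\ref{lem:loc}, and $y(j+p-1)>\chi_0\geq y(j-1)$ by \eqref{eq:switch}. Thus
\begin{equation}\label{eq:pair}
\sum_{i=0}^{p-1}\big[\eta(j+i)-\eta(j-1-i)\big]>0 .
\end{equation}
Suppose that $h\geq2d$, i.e., $2j\geq h$. Fix $i\in(0:p-1)$ and let $k=j+i\leq P-1$ and $k'=j-1-i$.
\begin{itemize}
\item If $k'\geq0$, then $k'\leq h-1$ and $k'<k\leq P-1$, so $\eta(k)\leq\eta(k')$.
\item If $k'<0$, then $k=2j-1-k'\geq h$. Also $k<k'+P\leq P-1$, because $2i+1<P$. So $\eta(k)\leq\eta(k'+P)=\eta(k')$.
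\end{itemize}
This contradicts \eqref{eq:pair}. Hence $p+a<2d$ and, by reflection, $p+b<2d$.

By Theorem~\ref{thm:sym}, $|a-b|\leq1$. If $a=b$, the remaining inequalities in \eqref{eq:even} follow from \eqref{eq:pause} and Lemma~\ref{lem:loc}. If $|a-b|=1$, then Lemma~\ref{lem:order}, applied to $u$ or its reflection, gives $p\geq d$, so \eqref{eq:odd} holds.

\smallskip
\emph{Part (ii).} Condition \eqref{eq:test} is necessary because $s(-1)\neq1$, $s(h+p)\neq-1$, $s(p-1)=1$ and $s(h)=-1$. For the converse, let $e(t):=o(t)+o(t+h)$. We claim that
\begin{equation}\label{eq:e}
e(-1)\geq0,\qquad e(0)\geq0,\qquad e(p-1)\leq0,\qquad e(p)\leq0 .
\end{equation}
If $a=b$, then $e=0$. Otherwise $b=a+1$ and $P=2h+1$. With $x:=\C_g(\pi)$ we have $o(t)=x(t-h)-x(t)$, and hence
\begin{equation}\label{eq:ex}
e(t)=x(t-h)-x(t+h)=\nabla x(t+h+1).
\end{equation}
By \eqref{eq:abel} applied to $\pi$, we have $\nabla x(t+d)=\sum_L\omega_L\big(\pi(t)-\pi(t-L)\big)$. Therefore
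\begin{equation}\label{eq:x}
\nabla x\geq0\ \text{ on }(d:d+p-1),\qquad \nabla x\leq0\ \text{ on }(d+p:d+P-1).
\end{equation}
By \eqref{eq:odd}, the first interval contains $h$ and $h+1$, and the second contains $h+p$ and $h+p+1$. This proves \eqref{eq:e}.

Combining \eqref{eq:test} and \eqref{eq:e}, we obtain
\begin{align*}
o(0)&\geq-o(h)>\chi_0, & -o(h+p-1)&\geq o(p-1)>\chi_0,\\
-o(h-1)&\leq o(-1)\leq\chi_0, & o(p)&\leq-o(h+p)\leq\chi_0 .
\end{align*}
By Lemma~\ref{lem:shape}(iii), $o$ is unimodal. So $\{o>\chi_0\}$ and $\{o<-\chi_0\}$ are cyclic intervals, and these inequalities locate their endpoints:
\begin{equation}\label{eq:level}
\{o>\chi_0\}=(0:p-1)+P\Z,\qquad \{o<-\chi_0\}=(h:h+p-1)+P\Z .
\end{equation}
Thus $\rel_{\chi_0}(o)=s$, and $o$ is a self-oscillation. Note for later use that the derivation of \eqref{eq:level} from \eqref{eq:test} is valid for every real $\chi_0$.

\smallskip
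\emph{Part (iii).} By reflection we may assume $a\leq b$. In both admissible cases,
\begin{equation}\label{eq:adm}
a\leq b<d\leq p+a,\qquad p+b<2d,\qquad j\in(0:p-1).
\end{equation}
Let $g_0(t)=q^t$, so that
\begin{equation}\label{eq:rec}
\nabla y(t)=s(t)-(1-q)\,y(t-1).
\end{equation}
Consider the quantities
\[
l_1:=o(-1),\qquad r_1:=-o(h),\qquad l_2:=-o(h+p),\qquad r_2:=o(p-1),
\]
which are continuous in $q\in(0,1)$. We look for a $q$ with $\max\{l_1,l_2\}<\min\{r_1,r_2\}$.

First, $l_1<r_1$ and $l_2<r_2$ for every $q$. If $b=a+1$, then \eqref{eq:ex} gives
\[
r_1-l_1=-e(h)=-\nabla x(P),\qquad r_2-l_2=e(h+p)=\nabla x(p).
\]
Both are positive by \eqref{eq:x}, where the inequalities are strict because now all $\omega_L>0$. If $a=b$, then $o(t)=y(t+j)$, so $r_1-l_1=\nabla y(j)$ and $r_2-l_2=-\nabla y(j+p)$. As $(1-q)|y|<1$, \eqref{eq:rec} shows that $\nabla y$ has the strict sign of $s$ on the pulses. Moreover $y(p-1)>0$, being the maximum of a nonconstant sequence with mean zero. Hence $y(t)=q^{t-p+1}y(p-1)$ decreases strictly on $(p-1:h-1)$. Since $j\in(0:p-1)$ and $j+p\in(p:h+p-1)$, both differences are again positive.

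Second, $y\to s$ as $q\to0$. Thus $r_1=y(j)\to1$ and $l_2=y(j+p)\to s(j+p)\leq0$, so $r_1>l_2$ for small $q$.

Third, \eqref{eq:abel} gives $|y|\leq p$, because $W_P=0$, $|W_L|\leq p$ and $\sum_{L<P}\omega_L=(1-q^{P-1})/(1-q^P)\leq1$. By \eqref{eq:rec}, $\nabla y\to s$ as $q\to1$. Using \eqref{eq:adm}, we find
\[
r_2-l_1=-\sum_{t=-d}^{p-1-d}\nabla y(t)\ \longrightarrow\ -\sum_{t=-d}^{p-1-d}s(t)=\min\{p,\,d-b\}-\max\{0,\,p-d\}\geq1 .
\]
So $r_2>l_1$ for $q$ close to $1$.

The sets $\{q:r_1>l_2\}$ and $\{q:r_2>l_1\}$ are thus open and nonempty. They cover $(0,1)$, because $r_1+r_2>l_1+l_2$. By connectedness they have a common point $q$. For this $q$, some real $\chi_0$ satisfies \eqref{eq:test}. If this $\chi_0$ is negative, then \eqref{eq:level} gives $o(p-1)\geq-\chi_0>0$ and $-o(h)\geq-\chi_0>0$, so \eqref{eq:test} also holds with $\chi_0=0$. Parts (ii) and (i) complete the proof. \hfill$\Box$

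\section{Proof of Corollary~\ref{cor:per}}
By Lemma~\ref{lem:simple} and Theorem~\ref{thm:class}, the patterns that occur are exactly the admissible ones. Fix $d$. In \eqref{eq:even} one chooses $a\in(0:d-1)$ and $p+a\in(d:2d-1)$ freely. This gives $d^2$ patterns, whose periods are the even numbers in $(2d:4d-2)$. In \eqref{eq:odd} with $b=a+1$ one chooses $d\leq p<p+b\leq2d-1$. This gives $d(d-1)/2$ patterns, whose periods $2(p+b)-1$ are the odd numbers in $(2d:4d-2)$, and there are as many patterns with $a=b+1$. Finally, if $P\geq P_d$ and $d\neq0$, then $d=P_d$, and conversely every $P\geq2P_d$ has $d=P_d$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:first}}
Let $u$ be a self-oscillation with least period $P$ and $P_z=0$. Then $s$ is nonconstant with values $\pm1$, and
\begin{equation}\label{eq:signy}
\sign(y(t))=-s(t+P_d)\neq0 .
\end{equation}
After multiplying $y$ by $(1-q)/K$, we have $y(t)=q\,y(t-1)+(1-q)s(t)$ and $|y|<1$. Number the \emph{runs} of $s$, i.e., its maximal intervals of constancy, so that $s=(-1)^k$ on $(T_{k-1}+1:T_k)$. Let $r_k:=T_k-T_{k-1}$, and let $N$ be the number of runs per period.

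If $y(t)$ and $y(t-1)$ have opposite signs, then $\sign(y(t))=s(t)$. So $y$ changes sign at most once in each run. By \eqref{eq:signy} it changes sign $N$ times per period, and hence exactly once in each run. It follows that $A_k:=(-1)^ky(T_k)\in(0,1)$. Define $\lambda_k>0$ by $q^{-\lambda_k}=1+A_k$. Then
\begin{equation}\label{eq:run}
(-1)^ky(T_{k-1}+i)=1-q^{\,i-\lambda_{k-1}},\qquad i\in(0:r_k).
\end{equation}
Taking $i=r_k$ gives
\begin{equation}\label{eq:r}
r_k=\lambda_{k-1}+\Psi(\lambda_k),\qquad \Psi(\lambda):=\log_q(2-q^{-\lambda}).
\end{equation}
Let $\lambda_*:=\max_k\lambda_k$. On $[0,\lambda_*]$ we have $\Psi'(\lambda)=q^{-\lambda}/(2-q^{-\lambda})\geq1$.

By \eqref{eq:run} and because $y$ has no zeros, the runs of $\sign(y)$ end at the times $T_k+\ell_k$, where $\ell_k:=\lfloor\lambda_k\rfloor$. By \eqref{eq:signy} there is therefore an integer $\nu$ such that, for all $k$,
\begin{equation}\label{eq:succ}
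T_{k+\nu}=T_k+\ell_k+P_d,\qquad\text{and hence}\qquad r_{k+\nu}=r_k+\ell_k-\ell_{k-1}.
\end{equation}
We show that $\ell_k$ is constant. Put $\ell_*:=\lfloor\lambda_*\rfloor=\max_k\ell_k$ and $\rho:=\Psi(\lambda_*)+\ell_*$. If $r_k\geq\rho$, then \eqref{eq:r} and $\Psi'\geq1$ give
\[
\Psi(\lambda_k)=r_k-\lambda_{k-1}\geq\Psi(\lambda_*)-(\lambda_*-\ell_*)\geq\Psi(\ell_*).
\]
Hence $\ell_k=\ell_*$, and then $r_{k+\nu}\geq r_k\geq\rho$ by \eqref{eq:succ}. Now choose $m$ with $\lambda_m=\lambda_*$. By \eqref{eq:r} and \eqref{eq:succ}, $r_{m+\nu}=\rho+\lambda_{m-1}-\ell_{m-1}\geq\rho$. By induction, $\ell_{m+i\nu}=\ell_*$ for all $i\geq1$. On the other hand, iterating \eqref{eq:succ} yields
\[
\sum_{i=0}^{N-1}\ell_{k+i\nu}=T_{k+N\nu}-T_k-NP_d=\nu P-NP_d ,
\]
which does not depend on $k$. For $k=m+\nu$ the sum equals $N\ell_*$. Hence it does so for every $k$, which forces $\ell_k=\ell_*$.

Consequently $\sign(y(t))=s(t-\ell_*)$. With $D:=P_d+\ell_*$, \eqref{eq:signy} gives $s(t+D)=-s(t)$, and so $u(t+D)=-u(t)$. Thus $P$ divides $2D$ but not $D$. This means that $D\equiv P/2\pmod P$, and $u$ is half-wave symmetric.

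For the last assertion, note that for any self-oscillation $y(t)$ is a positive multiple of $\sum_{k=0}^{P-1}s(t-k)q^k$. This is a nonzero polynomial in $q$ with coefficients in $\{-1,0,1\}$, so it has no rational root in $(0,1)$. For rational $q$, therefore, $u$ never vanishes, and $P_z=0$ if $\chi_0=0$. \hfill$\Box$

\section{Verification of Example~\ref{ex:sharp}}\label{app:ex1}
Let $s$ have the stated pattern, so that $d=P_d$ and $P=2d+8$. Its pulses are $(0:2)$ and $(d+2:d+5)$. Write $y=y_1+y_2$, where $y_1=\C_\gamma(s)$ and $y_2$ is the response of $2^{-t}/10$, so that $|y_2|\leq0.2$. From
\[
y_1(t)=\sum_{k=t-2}^{t}\overline\gamma(k)-\sum_{k=t+d+3}^{t+d+6}\overline\gamma(k)
\]
one finds
\[
\begin{array}{c|cccccc}
t&0&1&2&3&4&5\\\hline
y_1&-25&33&81&88&81&81
\end{array}
\]
and
\[
\begin{array}{c|ccccccc}
t&d+5&d+6&d+7&d+8&d+9&d+10&(d+11:2d+7)\\\hline
y_1&-78&-79&-80&-92&-90&-85&-80
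\end{array}
\]
On $(6:d+1)$ the values are $73,65,60,60,\dots$, as far as this interval extends. Further, $y_1(d+2)\leq73-41$, and $y_1$ is nonincreasing on $(d+1:d+5)$ by Lemma~\ref{lem:shape}(i). Within one period, $y>80.5$ thus holds exactly on $(2:5)$, and $y<-80.5$ exactly on $(d+8:d+10)$. Shifted by $d$, these sets are the negative pulse and the positive pulse $(P:P+2)$. Hence \eqref{eq:switch} holds, and $u=-y(\cdot-d)$ is a self-oscillation.

It remains to check unimodality. On the pulses, the direction of $y$ is given by Lemma~\ref{lem:shape}(i). On the pauses, every nonzero increment of $y_1$ has modulus at least $1$ and so determines the sign of $\nabla y$. Where $\nabla y_1=0$, the sign is that of $\nabla y_2$. At the end of each pulse $y_2$ has the sign of that pulse, and it is halved at each step of the following pause. It therefore decreases on the first pause and increases on the second. Altogether, $y$ is nonincreasing on $(3:d+8)$ and nondecreasing on $(d+8:P+3)$. \hfill$\Box$

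\section{Verification of Example~\ref{ex:multi}}\label{app:ex2}
Let $s=(-1)^k$ on $(T_k:T_{k+1}-1)$. Since $T_{k+14}=T_k+42M$, its sum over a period is
\[
\sum_{k=0}^{13}(-1)^k(T_{k+1}-T_k)=-\sum_{k=0}^{13}(-1)^k\xi_k=-2(1-5+1+5-3-3+5)=-2,
\]
which gives the stated counts. For $k=1,\dots,7$, the numbers $E_k:=2\xi_k-\xi_{k-1}+2\xi_{k-2}$ equal $-1,-1,-1,1,-1,1,-1$. Hence $|E_k|=1$ for all $k$.

Write $y=y_1+y_2$ with $y_1=\C_{\varphi+2\delta}(s)$ and $|y_2|\leq0.2$. As $\varphi$ is linear between consecutive integers,
\[
H(m):=\sum_{i>m}\varphi(i)=\int_m^\infty\varphi-\tfrac12\varphi(m),\qquad m\in\Z_{\geq0}.
\]
In particular, $\varphi+2\delta$ has total sum $21M+6$. For $t\in(T_k:T_{k+1}-1)$ it follows that
\begin{equation}\label{eq:H}
(-1)^ky_1(t)=21M+6-2\sum_{i\geq0}(-1)^iH(t-T_{k-i}).
\end{equation}
At the points $(3i+1)M$, $i=0,1,2,3$, the values of $\varphi$ are $c_i=4,2,1,0$, and its tail integrals are $I_i=15M,\,6M,\,\frac32M,\,0$. Since $\varphi$ is $4/M$-Lipschitz, for bounded integers $\tau$ we have
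\[
H\big((3i+1)M+\tau\big)=I_i-c_i\big(\tau+\tfrac12\big)+O(1/M).
\]
Let $t_k:=T_{k+5}-P_d$ and $\varepsilon\in\{0,1\}$. Then
\[
t_k-\varepsilon-T_{k-i}=(3i+1)M-1-\varepsilon+\tfrac12(\xi_{k+5}-\xi_{k-i}).
\]
For large $M$, the time $t_k-\varepsilon$ therefore lies in $(T_k:T_{k+1}-1)$, and the terms with $i\geq4$ in \eqref{eq:H} vanish. The terms of order $M$ cancel, because $21=2(15-6+\frac32)$. Using $\xi_{k+5}=-\xi_{k-2}$, we obtain, uniformly in $k$,
\begin{align*}
(-1)^ky_1(t_k-\varepsilon)&=6+\sum_{i=0}^2(-1)^ic_i\big(\xi_{k+5}-\xi_{k-i}-1-2\varepsilon\big)+O(1/M)\\
&=3-6\varepsilon-2E_k+O(1/M).
\end{align*}
Thus $(-1)^ky(t_k)>\frac12$ and $(-1)^ky(t_k-1)<-\frac12$ for large $M$. By Lemma~\ref{lem:shape}(i), $(-1)^ky$ is nondecreasing on $(T_k:T_{k+1}-1)$. Applying this to the indices $k$ and $k+1$ shows that $(-1)^ky>\frac12\geq\chi_0$ on $(t_k:t_{k+1}-1)$. Consequently, $u=-y(\cdot-P_d)$ has relay output $(-1)^{k+5}$ on $(T_{k+5}:T_{k+6}-1)$. This is $s$, so $u$ is a self-oscillation. \hfill$\Box$

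\end{document}
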